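\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{The Complexity of Data-Driven Norm Synthesis and Revision\\ for Arbitrary Norm Formats}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthesising a conditional prohibition or obligation that agrees with a set of labelled traces is NP-complete. We ask which other kinds of norm are easier to synthesise. A \emph{format} is any fixed rule, not necessarily regular or even computable, that judges a trace by the truth values of finitely many propositional formulas along it. The synthesis problem asks for these formulas, with no bound on their size. We show that synthesis is NP-hard unless, on the traces of each length, the format is a decision list whose rules inspect one position each, and whose default is a parity check or inspects at most four positions. The number four cannot be lowered. We deduce that for every format, synthesis is NP-hard or in P/poly. For formats with a neutral letter, which include conditional norms, the classification is explicit: synthesis is in P for the \emph{priority formats} and NP-hard for all others. Finally, when distance counts added and removed state descriptions, minimal revision is in P or NP-hard (under Turing reductions) for every format that can be evaluated in polynomial time.
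\end{abstract}

\section{Introduction}

Norms let the designer of a multi-agent system (MAS) steer the agents towards a system objective without programming them. When the objective cannot itself be stated as a norm, the designer can record traces of the system, label each according to whether it met the objective, and look for a norm that is violated on exactly the bad ones. Dell'Anna et al.~\cite{source} formalised this problem. They proved that it is NP-complete for conditional prohibitions and for conditional obligations with deadlines, and that minimally revising an existing norm is NP-complete too. They named the search for more tractable approaches as future work.

One possible approach is to change the kind of norm. The designer might drop the deadline, combine several norms, add exceptions or reparations, count violations, or use another temporal pattern altogether. Each choice is a \emph{format}: a fixed rule with slots for propositional formulas. At each state, the truth values of the formulas form a \emph{letter}, and the format says which words over these letters are violations. A hardness proof for one format says nothing about the next, so it does not tell the designer whether this search can succeed.

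In this paper we treat all formats at once. As in \cite{source}, the formulas may have any size, and every trace must be classified correctly. Our main result (Theorem~\ref{thm:shape}) is that a format whose synthesis problem is not NP-hard has a very restricted shape. On the words of each length, it applies in order a list of rules of the form ``if position $i$ carries letter $a$, then the verdict is $\beta$''. If no rule applies, it either computes a parity or inspects at most four positions. The bound four does not depend on the number of slots, and nothing is assumed about how the format is specified. We use this to show that synthesis is NP-hard or in P/poly for every format (Theorem~\ref{thm:dichotomy}). Many formats, including conditional norms, have a \emph{neutral letter}: they ignore states in which nothing relevant happens. For these we give an explicit family of formats with polynomial-time synthesis, and prove that all the others are NP-hard (Theorem~\ref{thm:neutral}). We also consider minimal revision, with distance measured by the number of state descriptions added and removed. It is NP-hard unless the format inspects only boundedly many positions of a trace, and for formats computable in polynomial time it is in P or NP-hard under Turing reductions (Theorem~\ref{thm:revision}).

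Several lines of work are related. Heuristics for revising conditional norms are developed in \cite{ddnr}. Completing a partially specified temporal formula from examples is studied in \cite{sketch}, and learning small formulas in fragments of temporal logic in \cite{mfl,bnr}. These works concern particular specification languages. Synthesis for a fixed format is also a constraint satisfaction problem (CSP), with two complementary relations for each trace length. If trace length is bounded, the theorem of Bulatov and Zhuk \cite{bulatov17,zhuk} shows that it is in P or NP-complete, but does not describe the tractable relations. If trace length is unbounded, the relations can be exponentially larger than the input. Bulatov et al.~\cite{autcsp} study this situation for relations given by a finite automaton, and obtain a dichotomy for two-letter alphabets. We allow any finite number of slots and need no automaton, but we rely on the two relations being complementary. The closest predecessor of our main result that we know of is Boolean: Eiter, Ibaraki and Makino \cite{eim} relate decision lists to the functions that are Horn and have a Horn complement. Our proofs use cyclic operations \cite{bk} and Bulatov's method of semilattice edges \cite{bulatov04}, as presented by Brady \cite{brady}. The algorithm of Theorem~\ref{thm:dichotomy} also uses Zhuk's reduction theorems \cite{zhuk}.

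\section{Preliminaries}

This section defines formats and rule lists, and recalls the algebraic notions that we need.

We use the setting of \cite{source}. A \emph{state} is an assignment to a finite set $L$ of propositions, and its \emph{state description} is the conjunction of the literals true in it. A \emph{trace} is a finite sequence of states. We are given a finite set $\Gamma_T$ of positive traces and a finite set $\Gamma_F$ of negative traces, and we write $S$ for the set of states that occur in them.

\begin{definition}[Format]
A \emph{format} with $r\ge 1$ slots is a function $F:\Sigma^*\to\{0,1\}$, where $\Sigma=\{0,1\}^r$. Its restriction to $\Sigma^n$ is denoted by $F_n$. A \emph{norm} of format $F$ is a tuple $(\phi_1,\dots,\phi_r)$ of propositional formulas. It maps each state $s$ to the letter $h(s)\in\Sigma$ formed by the truth values of the formulas in $s$. The norm is \emph{obeyed} on $(s_1,\dots,s_n)$ if the \emph{verdict} $F(h(s_1)\cdots h(s_n))$ is $1$, and \emph{violated} otherwise.
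\end{definition}

For example, conditional prohibitions form a format with slots $C,P,D$. The verdict is $0$ if there are positions $i\le j$ with $C$ at $i$, $P$ at $j$, and no $D$ strictly between them. Conditional obligations have slots $C,O,D$. Here the verdict is $0$ if there are $i\le j$ with $C$ at $i$, $D$ at $j$, and no $O$ at any of $i,\dots,j$. Every formula of linear temporal logic with $r$ placeholders also defines a format.

\begin{definition}[Rule List]
Let $A_1,\dots,A_n$ be finite nonempty sets. A \emph{parity} on $A_1\times\dots\times A_n$ is a function $\chi_1(w_1)\oplus\dots\oplus\chi_n(w_n)$ with $\chi_i:A_i\to\{0,1\}$. A \emph{rule list} is a sequence of rules ``if $w_i=a$ then $\beta$'', with $a\in A_i$ and $\beta\in\{0,1\}$, followed by a \emph{default} function that is a parity or depends on at most four coordinates. Its value on $w$ is given by the first rule that applies, and by the default if none does.
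\end{definition}

A rule list is thus a decision list in the sense of Rivest \cite{rivest} with a more general default. No pair $(i,a)$ needs to occur twice, so a rule list on $\Sigma^n$ has size polynomial in $n$.

An operation $f$ is \emph{idempotent} if $f(x,\dots,x)=x$, and \emph{cyclic} if it has arity $p\ge2$ and $f(x_1,\dots,x_p)=f(x_2,\dots,x_p,x_1)$. Suppose that each factor of a product carries an operation, all of the same arity. A subset of the product is \emph{closed} if it is closed under applying these operations coordinatewise. It is \emph{subdirect} if it projects onto every factor. Intersections, projections and compositions of closed relations are closed. We view a binary relation as a bipartite graph, and speak of its neighbours and connected components.

\begin{definition}[Polymorphism]
Let $\Phi:A_1\times\dots\times A_n\to\{0,1\}$, and put $Q_\beta=\Phi^{-1}(\beta)$. A \emph{polymorphism} of $\Phi$ is a tuple $f=(f_1,\dots,f_n)$ of operations $f_i:A_i^p\to A_i$ under which both $Q_0$ and $Q_1$ are closed. It is idempotent or cyclic if every $f_i$ is. We call $\Phi$ \emph{tame} if it has a cyclic polymorphism.
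\end{definition}

Polymorphisms are closed under composition and under identifying arguments. We omit the index of $f_i$ when it is clear. We say that a format $F$ is \emph{cyclic} if there is a single cyclic operation $f$ on $\Sigma$, whose arity is the least prime greater than $|\Sigma|$, such that $(f,\dots,f)$ is a polymorphism of every $F_n$.

\begin{fact}[\cite{bjk,bk}]\label{fact:hard}
Let $\Delta$ be a finite set of relations on a finite set $\Sigma$, and let $p>|\Sigma|$ be prime. If there is no cyclic $p$-ary operation under which all relations of $\Delta$ are closed, then satisfiability of conjunctions of constraints from $\Delta$ is NP-hard.
\end{fact}

\section{Complexity of Norm Synthesis}

The format is fixed throughout, and is not part of the input.

\begin{definition}
The \emph{synthesis problem} for a format $F$ is as follows.
\begin{description}
\item[Instance] A finite set $L$ of propositions, and finite sets $\Gamma_T,\Gamma_F$ of traces over $L$.
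\item[Question] Is there a norm of format $F$ such that
\begin{description}
\item[Neg] it is violated on each trace of $\Gamma_F$, and
\item[Pos] it is obeyed on each trace of $\Gamma_T$?
\end{description}
\end{description}
\end{definition}

Any subset of $S$ can be defined by a disjunction of state descriptions. The question is therefore whether some map $h:S\to\Sigma$, which we call a \emph{solution}, gives every trace its required verdict.

\subsection{The Shape of Tractable Formats}

\begin{theorem}\label{thm:shape}
Let $F$ be any format. If $F$ is not cyclic, then the synthesis problem for $F$ is NP-hard, even on traces of bounded length. If $F$ is cyclic, then every $F_n$ is computed by a rule list. More generally, every tame function is computed by a rule list.
\end{theorem}

The first statement follows quickly from Fact~\ref{fact:hard}. The work lies in the last statement, for which we need four lemmas.

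Let $\Phi$ be tame. For $a\in A_i$ we write $\Phi(a,y)$, where the \emph{context} $y$ gives values to the other coordinates. The value $a$ is \emph{decisive} if $\Phi(a,y)$ does not depend on $y$. For $a,b\in A_i$, put $a\le b$ if $\Phi(a,y)\le\Phi(b,y)$ for all $y$. In the coordinatewise order, $Q_1$ is upward closed and $Q_0$ is downward closed. Values with $a\le b\le a$ are \emph{twins}, and $\Phi$ is \emph{reduced} if distinct values are never twins.

Replacing values by twins never changes $\Phi$. So if we keep one representative of each twin class, and follow each $f_i$ by the map to representatives, we obtain a reduced tame function.

A reduced tame function has an \emph{idempotent} cyclic polymorphism. To see this, let $f$ be a cyclic polymorphism and put $\sigma_i(a)=f_i(a,\dots,a)$. Then $\Phi(\sigma(w))=\Phi(w)$ for all $w$. Values with the same image under $\sigma_i$ are therefore twins, so $\sigma_i$ is a permutation, and we may replace $f_i$ by $\sigma_i^{-1}f_i$.

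For reduced $\Phi$, each $A_i$ is partially ordered. An \emph{edge} is a pair $\{a,b\}\subseteq A_i$ such that one value covers the other or the two are incomparable. The edges make $A_i$ a connected graph.

\begin{lemma}\label{lem:order}
Let $\Phi$ be reduced, with an idempotent cyclic polymorphism $f$.
\begin{enumerate}
\item[(a)] If $a,b\in A_i$ are incomparable, then every other value in $A_i$ is above both or below both. In particular, no three values are pairwise incomparable.
\item[(b)] Every edge is closed under $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $a\not\le b$ exactly when some $y$ satisfies $(a,y)\in Q_1$ and $(b,y)\in Q_0$. Hence the relation $\not\le$ is closed under $f$.

(a) It suffices to show that no $b$ is incomparable with two distinct values $a$ and $c$. Suppose it is. By symmetry we may assume $c\not\le a$. Then $a\not\le b\not\le a$ and $a\not\le b\not\le c\not\le a$ are closed walks of lengths $2$ and $3$. Combining them gives a closed walk $a_1\not\le\dots\not\le a_p\not\le a_1$, where $p$ is the arity of $f$. It follows that $f(a_1,\dots,a_p)\not\le f(a_2,\dots,a_p,a_1)$, although the two sides are equal.

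(b) Let $\{a,b\}$ be an edge, $x\in\{a,b\}^p$ and $c=f(x)$. By idempotence, $\Phi(c,y)=\Phi(a,y)$ in every context where $\Phi(a,y)=\Phi(b,y)$. If $b$ covers $a$, this gives $a\le c\le b$, so $c\in\{a,b\}$.

Now let $a,b$ be incomparable. Exchange $a$ and $b$ in $x$ to get $x'$, and put $c'=f(x')$. Since $\not\le$ is closed, $c$ and $c'$ are incomparable. They agree in all contexts where $a$ and $b$ agree. If $c$ were above both $a$ and $b$, it would give verdict $1$ in all the other contexts, so $c'\le c$. If it were below both, we would likewise have $c\le c'$. By (a), $c\in\{a,b\}$.
\end{proof}

The next lemma isolates a standard argument of universal algebra (see \cite{brady}), which we use twice. Let $Y$ and $X$ be finite sets with idempotent operations of the same arity. We say that $(Y,X)$ has the \emph{row property} if the only closed subdirect $R\subseteq Y\times X$ that contains a row $\{y\}\times X$ is $Y\times X$ itself.

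\begin{lemma}\label{lem:row}
If $(Z,X)$ and $(X,X)$ have the row property, then every closed, subdirect and connected $R\subseteq Z\times X$ equals $Z\times X$.
\end{lemma}

\begin{proof}
Let $Y\in\{Z,X\}$. We first show that a closed subdirect $R'\subseteq Y\times X$ is full if any two elements of $X$ have a common neighbour. Suppose that any $k\ge 2$ elements have one, and fix $x_1,\dots,x_{k-1}$. The pairs $(x,x')$ for which $x_1,\dots,x_{k-1},x,x'$ have a common neighbour form a symmetric relation. It is closed by idempotence, and it contains $\{x_1\}\times X$. So it is subdirect, and hence full. Thus any $k+1$ elements have a common neighbour. By induction $R'$ contains a row, and so it is full.

Now let $T_0$ relate the elements of $X$ that have a common neighbour in $R$, and put $T_{j+1}=T_j\circ T_j$. These relations are closed, reflexive and symmetric. Since $R$ is connected, some $T_j$ is full. By the first paragraph, so are $T_{j-1},\dots,T_0$, and finally $R$.
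\end{proof}

In the following lemma we use the fact that, when no value is decisive, $Q_0$ and $Q_1$ are both subdirect.

\begin{lemma}\label{lem:semi}
Let $\Phi$ be reduced and tame, with no decisive value. Then there are no idempotent binary polymorphism $t$ and distinct $a,b\in A_i$ with $t(a,b)=t(b,a)=b$.
\end{lemma}

\begin{proof}
Suppose that there are. We find a product set on which $\Phi$ takes both values, and then show that this set lies inside $Q_1$.

\emph{Step 1: improving $t$.} This step is due to Bulatov \cite{bulatov04,brady}. Let $N=\max_j|A_j|$. For a binary polymorphism $g$, let $g^\infty(x,y)$ be the result of applying the map $z\mapsto g(x,z)$ to $y$ exactly $N!$ times. Then $g^\infty(x,g^\infty(x,y))=g^\infty(x,y)$. Define
\[
t'=t^\infty,\qquad g(x,y)=t'(x,t'(y,x)),\qquad x\cdot y=g^\infty(x,y).
\]
This is an idempotent polymorphism, and $a\cdot b=b\cdot a=b$. Let $z=x\cdot y$, so that $x\cdot z=z$. As $z$ has the form $t'(x,z')$, we also have $t'(x,z)=z$. Therefore $g(z,x)=t'(z,z)=z$, and so $z\cdot x=z$.

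Write $x\to z$ if $x\cdot z=z\cdot x=z$. We have shown that $x\to x\cdot y$ for all $x,y$. Say that $x$ \emph{reaches} $z$ if there is a directed path from $x$ to $z$. Since $\to$ is reflexive, one tuple reaches another exactly when it does so in each coordinate. We shall use the following property.
\begin{quote}
$(*)$ If $u_j$ reaches $c$, then $u$ reaches a tuple $u'$ with $u'_j=c$ and $\Phi(u')=\Phi(u)$.
\end{quote}
It is enough to check this when $u_j\to c$. As $c$ is not decisive, there is a tuple $v$ with $v_j=c$ and $\Phi(v)=\Phi(u)$. Take $u'=u\cdot v$.

\emph{Step 2: a strongly connected product.} Since $a\to b$ and $a,b$ are not twins, some tuple reaches tuples of both verdicts. Choose such a tuple $u$ whose set $U=U_1\times\dots\times U_n$ of reachable tuples is minimal. Choose $v\in U$ with $\Phi(v)\ne\Phi(u)$.

Call $c\in U_j$ an \emph{exit} if it does not reach $u_j$. For an exit $c$, let $U^c$ be the set of tuples reachable from $u$ with its $j$th coordinate replaced by $c$. This is a proper subset of $U$, so $\Phi$ is constant on it. By $(*)$ the constant is $\Phi(u)$. Hence no coordinate of $v$ is an exit, which means that $v$ reaches $u$. But then, for any exit $c$, applying $(*)$ to $v$ gives a tuple in $U^c$ with verdict $\Phi(v)$. So there are no exits, and each $U_j$ is strongly connected.

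Each $U_j$ is closed under $\cdot$, because $x\to x\cdot y$. The set $Q_1\cap U$ is nonempty and closed, and by $(*)$ it projects onto each $U_j$.

\emph{Step 3: $U\subseteq Q_1$.} Any strongly connected sets $Y,X$ that are closed under $\cdot$ have the row property. Indeed, let $R$ be closed and subdirect, with $\{y\}\times X\subseteq R$, and let $y\to y'$. If $(y',x)\in R$ and $x\to x'$, then $(y',x')=(y',x)\cdot(y,x')\in R$. Since $y'$ has some neighbour, it is adjacent to all of $X$. Repeating this along paths in $Y$ shows that $R$ is full.

We prove by induction on $j$ that the projection $R$ of $Q_1\cap U$ onto the first $j$ coordinates is $U_1\times\dots\times U_j$. We know this for $j=1$. For $j>1$, view $R$ as a relation between $Z=U_j$ and $X=U_1\times\dots\times U_{j-1}$. It is closed and subdirect, and $Z$ and $X$ are strongly connected. Since $Q_1$ is upward closed, every element of $X$ is adjacent to a $\le$-maximal element of $Z$. By Lemma~\ref{lem:order}(a) there are at most two of these, so $R$ has at most two components.

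Suppose it has two, and let $\sim$ be the equivalence relation that they induce on $X$. It is a power of the relation ``have a common neighbour'', so it is closed. By strong connectivity there are arcs $x\to x'$ and $y\to y'$ that cross between the two classes in opposite directions. Then $x\sim y'$ and $x'\sim y$, so $x'=x\cdot x'\sim y'\cdot y=y'$. But $x'$ and $y'$ lie in different classes. Thus $R$ is connected, and it is full by Lemma~\ref{lem:row}.

For $j=n$ we get $U\subseteq Q_1$, contradicting the choice of $u$.
\end{proof}

\begin{lemma}\label{lem:kernel}
Let $\Phi$ be tame, with no decisive value. Then at least one of the following holds.
\begin{enumerate}
\item[(a)] $\Phi$ is a parity.
\item[(b)] $\Phi$ depends on at most four coordinates, and each $Q_\beta$ is the conjunction of its binary projections.
\end{enumerate}
\end{lemma}

\begin{proof}
Removing twins affects neither the hypothesis nor the conclusion. So let $\Phi$ be reduced, with an idempotent cyclic polymorphism $f$ of arity $p$. For $I\subseteq\{1,\dots,p\}$, let $t_I(x,y)$ be $f$ with $y$ in the arguments in $I$ and $x$ in the others. By Lemmas~\ref{lem:order}(b) and~\ref{lem:semi}, $t_I$ acts on each edge $e$ as a projection. Say that $I$ \emph{wins} on $e$ if $t_I(x,y)=y$ there, and \emph{loses} otherwise. Exactly one of $I$ and its complement wins. Call $e$ \emph{monotone} if every subset of a losing set loses.

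Take edges $e=\{a,b\}$ and $e'=\{c,d\}$ in different coordinates, and fix all other coordinates. This gives a \emph{square} of four tuples, about which we make two observations.
\begin{itemize}
\item \emph{If one corner has a different verdict from the other three, then $e$ is monotone.} Let this corner be $(a,c)$. Let $I$ lose on $e$, and let $J\subseteq I$. Form $p$ tuples that have $b$ on $I$ and $a$ elsewhere, and $c$ on $J$ and $d$ elsewhere. None of them is $(a,c)$, so their image under $f$ is not $(a,c)$. Its first entry is $a$, so its second is $d$. Thus $J$ loses on $e'$. With the roles of the edges exchanged, the same argument shows that $J$ loses on $e$.
\item \emph{If the verdict changes along all four sides, then the same sets win on $e$ and $e'$.} This is because $t_I((a,c),(b,d))$ must be $(a,c)$ or $(b,d)$.
\end{itemize}

\emph{Case 1: some edge $e=\{a,b\}\subseteq A_i$ is not monotone.} There is a context $y$ with $\Phi(a,y)\ne\Phi(b,y)$. By the first observation, this inequality persists when one coordinate of $y$ moves along an edge. Hence it holds in every context. As $a$ is not decisive, $a$ and $b$ are incomparable. A value above both or below both would be decisive, so $A_i=\{a,b\}$.

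Let $e'$ be an edge in another coordinate. The verdict changes along $e'$ in some context, so $e$ and $e'$ span a square as in the second observation. Thus $e'$ is not monotone either, and the preceding paragraph applies to it. So each coordinate has either one value, or two values whose exchange always changes the verdict. This is (a).

\emph{Case 2: all edges are monotone.} We first construct an idempotent ternary polymorphism $\mu$ that acts as the majority operation on every edge. Fix an edge $e$. No singleton wins on $e$: otherwise all singletons would win by cyclicity, and so would their complements by monotonicity. A minimal winning set therefore splits into two losing sets $I_1,I_2$, and its complement $I_3$ loses too. Putting $x,y,z$ in the arguments $I_1,I_2,I_3$ of $f$ gives a polymorphism that is the majority operation on $e$. On any other edge it is a monotone self-dual Boolean function of three variables, and so it is the majority operation or a projection. If $\mu_1,\mu_2$ are each majority or a projection on every edge, then so is
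\[
\mu_1(\mu_2(x,y,z),\mu_2(y,z,x),\mu_2(z,x,y)),
\]
and it is majority wherever $\mu_1$ or $\mu_2$ is. Repeating this gives $\mu$.

A set $I$ of coordinates \emph{certifies} $u$ if all tuples that agree with $u$ on $I$ have verdict $\Phi(u)$. We claim that every tuple is certified by a pair. Suppose that $I$ is a minimal certificate of $u$ and $|I|\ge3$. We take $\Phi(u)=1$; the other case is dual. The projection $R$ of $Q_0$ onto $I$ is downward closed and does not contain $u|_I$. Choose a minimal $v\le u|_I$ outside $R$.

For each $i\in I$, we can enter $R$ from $v$ by moving $v_i$ along an edge. If $v_i$ is not minimal in $A_i$, move it to a value that it covers. Suppose that $v_i$ is minimal. By minimality of $I$, setting coordinate $i$ of $u|_I$ to some value $c$ gives a tuple of $R$. Since $R$ is downward closed, the same holds for $v$, and we may take $c$ minimal. Then $c$ and $v_i$ are incomparable, so they form an edge. Now apply $\mu$ to three of these tuples of $R$, for three different $i$. The result is $v$, so $v\in R$. This contradiction proves the claim.

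It follows that $u\in Q_\beta$ whenever each pair of coordinates of $u$ lies in the corresponding projection of $Q_\beta$. It remains to count coordinates. Let $E_\beta$ be the set of pairs that certify some tuple of $Q_\beta$. Each pair in $E_0$ meets each pair in $E_1$, since otherwise some tuple would have both verdicts. For each $\beta$, membership in $Q_\beta$, and hence $\Phi$, depends only on the coordinates in $\bigcup E_\beta$.

If $E_1$ contains two disjoint pairs, then $\bigcup E_0$ lies within their four coordinates, and we are done. Otherwise $E_1$ is a triangle or a star. We are again done unless it is a star with at least three leaves. In that case its centre $i$ belongs to every pair in $E_0$ as well. Fix $a\in A_i$. The function $\Phi(a,\cdot)$ is not constant, and each of its inputs is certified by a single coordinate. Certificates of opposite verdicts must meet, so all of these coordinates are the same coordinate $j(a)$. Thus $\Phi(a,\cdot)$ is a nonconstant function of coordinate $j(a)$ alone. Values with different $j(a)$ are therefore incomparable, and by Lemma~\ref{lem:order}(a) there are at most two different $j(a)$. So $\Phi$ depends on at most three coordinates. This proves (b).
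\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
Suppose that $F$ is not cyclic. There are finitely many cyclic operations on $\Sigma$ of the relevant arity. For each, choose a relation $F_n^{-1}(\beta)$ that is not closed under it. Fact~\ref{fact:hard} applies to the finite set $\Delta$ of chosen relations. A conjunction of constraints from $\Delta$ is a synthesis instance: variables become distinct states, and constraints become labelled traces. So synthesis is NP-hard on traces of bounded length.

If $F$ is cyclic, then every $F_n$ is tame. We show that every tame $\Phi$ has a rule list, by induction on $\sum_i|A_i|$. If $\Phi$ depends on at most one coordinate, no rules are needed. If it has no decisive value, no rules are needed by Lemma~\ref{lem:kernel}. Otherwise some $A_i$ contains a decisive value, and the set $A_i'$ of its other values is nonempty. The set $A_i'$ is the intersection of the $i$th projections of $Q_0$ and $Q_1$, so it is closed under the cyclic polymorphism. Hence $\Phi$ stays tame when $A_i$ is replaced by $A_i'$. Write one rule for each decisive value in $A_i$, and continue with a rule list for this restriction, extending its default arbitrarily within the same form.
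\end{proof}

The number four cannot be lowered. Consider the format with one slot whose verdict is $(w_1\wedge w_2)\vee(w_3\wedge w_4)$, and $1$ on words shorter than four. Both verdicts are expressed by clauses with two literals, so the format is cyclic (take the ternary majority operation) and synthesis reduces to 2SAT. But $F_4$ has no decisive value, is not a parity, and depends on four positions.

\subsection{A Dichotomy for All Formats}

Having rule lists does not by itself make synthesis easy, because the same state can occur in traces of different lengths. For example, if $F_3$ is disjunction and $F_4$ is conjunction, then synthesis includes monotone 3SAT. The exact condition is that the format be cyclic.

\begin{theorem}\label{thm:dichotomy}
Let $F$ be a cyclic format. Given rule lists for the trace lengths that occur in an instance, a solution can be found, or shown not to exist, in polynomial time. Consequently, for every format $F$, the synthesis problem is in P/poly if $F$ is cyclic, and NP-hard otherwise.
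\end{theorem}

The algorithm repeatedly shrinks the set of letters allowed for each state, and then solves one linear system modulo $2$. We first state the results of Zhuk that justify the shrinking.

An idempotent operation $\omega$ of arity $k\ge3$ is a \emph{special weak near-unanimity operation} if the value $x\circ y=\omega(x,\dots,x,y)$ does not depend on the position of $y$, and $x\circ(x\circ y)=x\circ y$. Here an \emph{algebra} is a finite set with such an operation, of a fixed arity $k$. On a finite set, an idempotent cyclic operation of arity at least $3$ generates such an operation \cite{mm}, and such an operation generates a cyclic one \cite{bk}.

Let $C$ be a nonempty proper closed subset of an algebra $D$. It is \emph{binary absorbing} if $t(C,D)\cup t(D,C)\subseteq C$ for some binary operation $t$ generated by $\omega$. It is a \emph{centre} if $C=\{y:\{y\}\times X\subseteq R\}$ for a closed subdirect $R\subseteq D\times X$, where $X$ is an algebra with no binary absorbing subset. It is a \emph{PC class} if it is a class of a congruence whose quotient is polynomially complete, meaning that $\omega$ and the constants generate all operations on the quotient. We call subsets of these three kinds \emph{strong}.

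Consider a CSP instance in which each variable $s$ ranges over an algebra $D_s$ and each constraint is closed. A \emph{path} is a sequence of variables, with a specified constraint containing each two consecutive ones. It \emph{connects} the pairs of values that lie in the composition of the corresponding binary projections. The instance is \emph{cycle-consistent} if all constraints are subdirect and every path from a variable to itself connects each value to itself. A family of constraints is \emph{linked} if any two values of any one of its variables are connected by a path. It is \emph{fragmented} if its variables split into two nonempty parts such that no constraint meets both. The instance is \emph{irreducible} if, in every family of projections of its constraints that is neither linked nor fragmented, every value of every variable occurs in a solution of the family.

\begin{fact}[{\cite[Section 5]{zhuk}}]\label{fact:zhuk}
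\leavevmode
\begin{enumerate}
\item[(a)] An algebra with more than one element has a strong subset, or has a quotient isomorphic to $(\mathbb Z_q;x_1+\dots+x_k)$ for a prime $q$.
\item[(b)] In a cycle-consistent irreducible instance, restricting one domain to a binary absorbing subset or a centre does not change satisfiability. If no domain has either, the same holds for a PC class.
\end{enumerate}
\end{fact}

In Zhuk's algorithm, irreducibility is enforced by recursive calls. The next lemma will show that in our setting it holds automatically.

\begin{lemma}\label{lem:disc}
Let $\Phi$ be tame, and suppose that the projection $R$ of $Q_\beta$ onto $A_i\times A_j$ is subdirect and disconnected. Then $A_i$ and $A_j$ each have exactly two twin classes, and $R=(X_0\times Z_0)\cup(X_1\times Z_1)$ for a suitable numbering $X_0,X_1$ and $Z_0,Z_1$ of these classes.
\end{lemma}

\begin{proof}
We may assume that $\Phi$ is reduced. Comparable values have nested nonempty neighbourhoods in $R$, so they lie in the same component. Take $a,b\in A_i$ in different components. They are incomparable. By Lemma~\ref{lem:order}(a), a third value would be comparable with both, and would join their components. So $|A_i|=2$, and likewise $|A_j|=2$. Being subdirect and disconnected, $R$ is a bijection.
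\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Let $f$ witness that $F$ is cyclic. Among the maps $\pi:\Sigma\to\Sigma$ that preserve all verdicts when applied letter by letter, choose one with the smallest image $B$. If $h$ is a solution then so is $\pi h$, so we may look for solutions into $B$. The map $\sigma(a)=\pi f(a,\dots,a)$ preserves verdicts. It permutes $B$, since otherwise $\sigma\pi$ would have a smaller image. Thus $\sigma^{-1}\pi f$ is an idempotent cyclic operation on $B$ under which all sets $F_n^{-1}(\beta)\cap B^n$ are closed. Let $\omega$ be a special weak near-unanimity operation that it generates.

We maintain a closed domain $D_s\subseteq B$ for each state $s$, initially $B$. The verdict of a trace is a function $\Phi$ of the letters of its distinct states. Since $\omega$ generates a cyclic operation, $\Phi$ is tame on the current domains. The trace imposes the constraint $Q_\beta$, where $\beta$ is its required verdict.

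\emph{Computing projections.} Given a nonempty set of allowed letters for each state, we can decide whether a trace can receive verdict $\beta$. Scan the rule list, skipping each rule whose letter is not allowed for the state at its position. If a rule that is not skipped has verdict $\beta$, answer yes. If it has the other verdict, disallow its letter for that state, and answer no if no letter is left. If the default is reached, inspect it directly. In this way we compute the unary and binary projections of all constraints in polynomial time.

\emph{Shrinking the domains.} Repeatedly apply the first of the following steps that is applicable, and reject if a domain becomes empty.
\begin{enumerate}
\item If a constraint does not project onto $D_s$, replace $D_s$ by the projection.
\item If a path from $s$ to $s$ fails to connect some value to itself, replace $D_s$ by the set of values that it does connect to themselves.
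\item Replace a domain by a binary absorbing subset or a centre.
\item Replace a domain by a PC class.
\end{enumerate}
A path for step 2 is found by starting from each pair $(s,\{a\})$ and pushing the set through binary projections. This is a search among at most $2^{|B|}|S|$ pairs. The strong subsets of the closed subsets of $B$ form a fixed finite table. Domains stay closed, and there are at most $|B||S|$ steps.

Steps 1 and 2 lose no solutions. Steps 3 and 4 are applied only to cycle-consistent instances, so by Fact~\ref{fact:zhuk}(b) they preserve satisfiability provided that these instances are irreducible. Consider a family of projections that is neither linked nor fragmented. Form the graph on the pairs $(s,a)$ whose adjacencies are given by the binary projections of the family. It has at least two components, and each component meets every domain of the family. So all these binary projections are disconnected. By Lemma~\ref{lem:disc}, for each member of arity at least two and each of its variables, the components cut the domain into the two twin classes of the underlying trace. Now assign to each variable any value from one fixed component. Up to twins, this assignment agrees with a tuple of each such member, so it satisfies that member. Unary members are full. Hence every value occurs in a solution of the family, as required.

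\emph{The final instance.} When no step applies, no domain has a strong subset. A product of domains then has no binary absorbing subset: for two factors, its projection onto the first or one of its fibres would be binary absorbing, and the general case follows by induction. By the definition of a centre, $(Y,X)$ has the row property whenever $Y$ is a domain and $X$ is a product of domains.

Consider the constraint $Q_\beta$ of a trace. It is subdirect, so any decisive value forces verdict $\beta$. If there is such a value, $Q_\beta$ contains a row and is therefore full. Otherwise Lemma~\ref{lem:kernel} applies. In case (a), the constraint is a parity equation. In case (b), it is the conjunction of its binary projections. Each of these is full by Lemma~\ref{lem:row}, or is a parity equation in two variables by Lemma~\ref{lem:disc}. Thus the instance is equivalent to a system of equations
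\[
\textstyle\bigoplus_s\chi_s(h(s))=c,
\]
each of which defines a closed relation and has at least two nonconstant terms. We can compute these equations. If some binary projection of a constraint is not full, the constraint is the conjunction of its binary projections. Otherwise $\Phi$ is a parity, possibly constant, and we read it off by changing one letter at a time.

Let $\chi:D_s\to\{0,1\}$ be a nonconstant term of an equation. Two values have the same image under $\chi$ exactly when they have a common completion to a solution of that equation. So $\chi$ defines a quotient of $D_s$ with two elements. A strong subset of this quotient would lift to a strong subset of $D_s$. By Fact~\ref{fact:zhuk}(a), $\omega$ acts on the quotient as $x_1\oplus\dots\oplus x_k$, and $k$ is odd by idempotence. Consequently, if $\chi^1,\dots,\chi^l$ are all the nonconstant terms on $D_s$, the set
\[
V_s=\{(\chi^1(a),\dots,\chi^l(a)):a\in D_s\}
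\]
is closed under $x\oplus y\oplus z$, and so is an affine space. Choosing a point of each $V_s$ so that all equations hold is a linear system over $\mathrm{GF}(2)$. Gaussian elimination solves it, and any preimages of the chosen points form a solution.

For the last statement, let the advice consist of the rule lists of Theorem~\ref{thm:shape} for all lengths up to the size of the input.
\end{proof}

No advice is needed when the rule lists can be computed in time polynomial in $n$. This is so when a cyclic format is given by a finite automaton or by a formula of linear temporal logic. We can then test by reachability whether $F_n$ is constant on a product of subsets of $\Sigma$. Such tests find the decisive values, and they find four positions that determine the default if there are any. Otherwise the default is a parity, which we read off by evaluation.

\subsection{Formats with a Neutral Letter}

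A letter is \emph{neutral} for $F$ if inserting it into a word never changes the verdict. For conditional prohibitions and obligations, the letter in which all three formulas are false is neutral. For formats with a neutral letter, we can replace the algebraic condition by an explicit one, and P/poly by P.

\begin{definition}[Priority Format]
A \emph{priority format} is given by disjoint nonempty sets of letters $G_1,\dots,G_k$ ($k\ge0$) that do not cover $\Sigma$, each marked \emph{first} or \emph{last}, together with a map $\gamma:\Sigma\to\{0,1\}$ and a bit $\gamma_0$. To judge a word $w$, find the least $j$ such that $w$ contains a letter of $G_j$. The verdict is $\gamma(a)$, where $a$ is the first or the last such letter of $w$, according to the mark of $G_j$. If there is no such $j$, the verdict is $\gamma_0\oplus\bigoplus_i\gamma(w_i)$.
\end{definition}

\begin{theorem}\label{thm:neutral}
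Let $F$ be a format with a neutral letter. The synthesis problem for $F$ is in P if $F$ is a priority format, and NP-hard otherwise.
\end{theorem}

\begin{proof}
Let $F$ be a priority format, and suppose that $G_1$ is marked \emph{first}; the other case is symmetric. Give each state $s$ a set of candidates $C_s=G_1$. In each trace, find the earliest state $s$ with $C_s\neq\emptyset$, if there is one. Delete from $C_s$ each letter $a$ for which $\gamma(a)$ is not the required verdict of that trace. Repeat until nothing changes.

Throughout, any solution $h$ with $h(s)\in G_1$ has $h(s)\in C_s$. Indeed, when we delete from $C_s$, by induction $h$ maps all earlier states of the trace outside $G_1$, so $h(s)$ would decide the verdict.

Now give each state with $C_s\ne\emptyset$ any letter of $C_s$. Every trace containing such a state is classified correctly, whichever letters outside $G_1$ the other states receive. The remaining traces contain only states that every solution maps outside $G_1$. They form an equivalent instance over $\Sigma\setminus G_1$, and we continue with $G_2$. After $G_k$, what remains is a linear system over $\mathrm{GF}(2)$ in the unknowns $\gamma(h(s))$. These unknowns are free if $\gamma$ takes both values on the remaining letters, and fixed otherwise. So synthesis is in P.

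For the other direction, by Theorem~\ref{thm:shape} it suffices to prove the following for every finite alphabet $\Sigma$: if $F$ has a neutral letter $\iota$ and every $F_n$ has a rule list, then $F$ is a priority format. Let $\varepsilon$ be the empty word. Consider these statements, where $G$ ranges over the nonempty subsets of $\Sigma\setminus\{\iota\}$.
\begin{description}
\item[Par] $F(w)=F(\varepsilon)\oplus\bigoplus_i\bigl(F(w_i)\oplus F(\varepsilon)\bigr)$.
\item[First$(G)$] If $a$ is the first letter of $w$ that lies in $G$, then $F(w)=F(a)$.
\item[Last$(G)$] If $a$ is the last letter of $w$ that lies in $G$, then $F(w)=F(a)$.
\end{description}
We claim that for each $\ell\ge1$, one of them holds for all words of length at most $\ell$.

Take a rule list for $n=2^{|\Sigma|+2}(\ell+4)$. Consider its longest initial segment of rules that has no rule for $\iota$ and mentions at most $n/2$ positions. Call the positions that this segment does not mention \emph{free}. To \emph{place} a word on some positions is to write its letters there in order, and $\iota$ everywhere else. This preserves its verdict. There are three cases.
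\begin{itemize}
\item \emph{The segment contains all the rules.} A word placed on free positions is judged by the default. If the default is a parity, then changing a free position from $\iota$ to $a$ changes it by $F(a)\oplus F(\varepsilon)$, so \textbf{Par} holds. Otherwise, place words on free positions that the default ignores. Then $F$ is constant on words of length at most $\ell$, and again \textbf{Par} holds.
\item \emph{The next rule is for $\iota$, at position $i$.} This rule judges every word placed on free positions other than $i$. So $F$ is constant on words of length at most $\ell$.
\item \emph{The segment mentions exactly $n/2$ positions.} At least $2\ell$ of these have the same set $G$ of letters in the rules of the segment. Choose such positions $i_1<\dots<i_{2\ell}$. At least $\ell$ free positions lie on one side of $i_\ell$. Suppose they lie to the right. Let $uav$ have length at most $\ell$, where $a\in G$ and $u$ has no letter of $G$. Place $a$ at $i_\ell$, place $u$ among $i_1,\dots,i_{\ell-1}$, and place $v$ on free positions to the right. The only rules of the segment that apply are those for $a$ at $i_\ell$. So the verdict does not depend on $u$ and $v$, and \textbf{First}$(G)$ holds. If the free positions lie to the left, the symmetric argument with $i_{\ell+1},\dots,i_{2\ell}$ gives \textbf{Last}$(G)$.
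\end{itemize}
This proves the claim. As there are finitely many statements, one of them holds for infinitely many $\ell$, and hence for all words. If it is \textbf{Par}, then $F$ is a priority format with $k=0$. Otherwise put $G_1=G$. The restriction of $F$ to words over $\Sigma\setminus G$ still has a neutral letter and rule lists, so induction on $|\Sigma|$ supplies the remaining sets.
\end{proof}

In particular, among formats with a neutral letter, synthesis is NP-hard for every format that is not regular. The theorem also settles the natural simplifications of conditional norms.
\begin{itemize}
\item An obligation that has a deadline, but is in force from the start of the trace, is decided by the first state satisfying $\phi_O$ or $\phi_D$. Synthesis is in P.
\item A conditional obligation that need only be fulfilled by the end of the trace is decided by the last state satisfying $\phi_C$ or $\phi_O$. Synthesis is in P.
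\item A conditional prohibition is NP-hard to synthesise even without a deadline. Restrict it to the neutral letter, the letter $c$ in which only $C$ holds, and the letter $d$ in which only $P$ holds. The words $\varepsilon$, $c$ and $d$ are obeyed, while every word containing $cd$ is violated. So none of \textbf{Par}, \textbf{First}$(G)$ and \textbf{Last}$(G)$ holds for the restriction.
\end{itemize}
The last argument applies unchanged to prohibitions with deadlines, and to obligations with $D$ in place of $P$. This recovers the two synthesis theorems of \cite{source}.

\section{Complexity of Minimal Revision}

We now turn to repairing an existing norm. We use the editing distance suggested in \cite{source}, with formulas viewed as disjunctions of state descriptions. The distance between two norms is the total number of state descriptions that must be added or removed to turn one into the other. States outside $S$ never need to change, so the distance between $h_0$ and $h$ is $\sum_{s\in S}d(h_0(s),h(s))$, where $d$ is the Hamming distance on $\Sigma=\{0,1\}^r$.

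\begin{definition}
The \emph{minimal revision problem} for a format $F$ is as follows.
\begin{description}
\item[Instance] A synthesis instance, a norm $h_0$ of format $F$, and a number $m$.
\item[Question] Is there a norm $h$ of format $F$ such that
\begin{description}
\item[Dist] its distance from $h_0$ is at most $m$,
\item[Neg] it is violated on each trace of $\Gamma_F$, and
\item[Pos] it is obeyed on each trace of $\Gamma_T$?
\end{description}
\end{description}
\end{definition}

We use two known results. The \emph{sensitivity} of a Boolean function is the maximum, over all inputs, of the number of single bit flips that change its value. A function of sensitivity at most $s$ depends on at most $s4^s$ bits \cite{simon}. Also, for every finite set $\Lambda$ of cost functions on a finite domain with values in $\mathbb Q\cup\{\infty\}$, minimising a sum of functions from $\Lambda$ is solvable in polynomial time or NP-hard \cite{ko,kkr,bulatov17,zhuk}.

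\begin{theorem}\label{thm:revision}
For each $r$ there is a constant $c$ such that the following hold for every format $F$ with $r$ slots.
\begin{enumerate}
\item[(a)] If some $F_n$ depends on more than $c$ positions, then minimal revision for $F$ is NP-hard. This includes every nonconstant format with a neutral letter.
\item[(b)] If $F$ is computable in polynomial time, then minimal revision for $F$ is in P or NP-hard under polynomial-time Turing reductions.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $s=2r2^r$ and $c=s4^s$. If $F_n$ depends on more than $c$ positions, then as a function of $rn$ bits it has sensitivity greater than $s$. So there is a word $w$ with three positions that carry the same letter $a$, such that flipping the same bit at any one of them changes the verdict.

We reduce from the following NP-complete problem, the dual form of restricted exact cover by 3-sets \cite{gonzalez}. We are given $3m$ vertices and $3m$ triples of vertices, with each vertex in exactly three triples. The question is whether some set of vertices meets every triple exactly once. Such a set has $m$ elements. Conversely, by counting, a set of at most $m$ vertices that meets every triple meets each exactly once. The revision instance has bound $m$ and contains:
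\begin{itemize}
\item a state for each vertex, with initial letter $a$;
\item $m+1$ disjoint \emph{frames}, each with a state for each of the other $n-3$ positions of $w$, whose initial letter is the letter of $w$ there [so any revision within the bound leaves some frame unchanged];
\item for each triple and each frame, the trace obtained by putting the triple in the three chosen positions of the frame, with required verdict $1-F(w)$.
\end{itemize}
If a set meets every triple exactly once, flipping the chosen bit at its vertices is a revision at distance $m$. Conversely, take a revision at distance at most $m$. The traces of an unchanged frame show that it changes a vertex of every triple, and it changes at most $m$ vertices.

Suppose that $F$ has a neutral letter and each $F_n$ depends on at most $c$ positions. For large $n$, any given word can be placed on positions that $F_n$ ignores. So $F$ is constant.

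(b) By (a), we may assume that each $F_n$ depends on at most $c$ positions. We can find them in polynomial time: if a position matters, then it matters at some word that differs from a fixed word in at most $c$ positions. Traces for which $F_n$ is constant are checked directly. Every other trace imposes a relation of arity at most $c$ on its relevant positions. Let $\Delta$ be the finite set of relations that arise in this way.

Define cost functions on $\Sigma\times\Sigma$, whose elements are read as an old letter and a new letter. For each $a\in\Sigma$, let $\lambda_a(a',b)$ be $d(a,b)$ if $a'=a$, and $\infty$ otherwise. For each $R\in\Delta$ and each tuple $\mathbf a$ of old letters, let $\lambda_{R,\mathbf a}$ be $0$ if the old letters are $\mathbf a$ and the new letters form a tuple of $R$, and $\infty$ otherwise. Let $\Lambda$ be this finite set of functions. The least distance of a revision is the minimum of a sum of functions from $\Lambda$. So if minimisation over $\Lambda$ takes polynomial time, minimal revision is in P.

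Otherwise minimisation over $\Lambda$ is NP-hard, and we reduce it to minimal revision. Take a sum with $N$ variables. Its terms prescribe an old letter $a_x$ for each variable $x$; if they conflict, the minimum is $\infty$. Let $k_x\ge0$ be the number of terms $\lambda_{a_x}(x)$, and put $M=rN+1$. Represent $x$ by $Mk_x+1$ states, each with initial letter $a_x$. For each term $\lambda_{R,\mathbf a}$ and each choice of one state for each of its variables, add a trace that imposes $R$ on these states. Fill the irrelevant positions with a dummy state. Since arities are at most $c$, the instance has polynomial size.

From any revision we obtain an assignment of finite cost by choosing, for each variable, a state whose letter moved the least distance. Conversely, an assignment of finite cost gives a revision that treats all states of a variable alike. Hence the least distance of a revision is the minimum of $\sum_x(Mk_x+1)\,d(a_x,b_x)$ over the assignments $(a_x,b_x)_x$ of finite cost. As $\sum_x d(a_x,b_x)<M$, dividing by $M$ and rounding down gives the minimum of the original sum. The least distance, or the absence of any revision, is found by polynomially many queries to the decision problem.
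\end{proof}

\section{Conclusions}

We have classified exact norm synthesis from labelled traces for all formats, when the formulas in the slots are unrestricted. A format can avoid NP-hardness only by being, at each trace length, a list of single-position rules followed by a parity or a test of four positions. Among formats with a neutral letter, the tractable ones are exactly the priority formats, unless $\mathrm P=\mathrm{NP}$. Even for these, minimal revision is NP-hard unless the format is constant. Two questions remain. One is to describe the cyclic formats without a neutral letter as explicitly as the priority formats. The other is to classify synthesis when the formulas must be short, which is the case that matters for generalising to unseen states.

\end{document}
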